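# Optimal Feature Spaces for Vision Transformers Equivariant to Discrete Subgroups of O(2)

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant vision transformer stores its features in a representation $V$ of the symmetry group $G$, usually a multiple of the regular representation. For the finite subgroups of $\mathrm O(2)$, we determine which $V$ can replace $m$ unconstrained features on every task that respects the symmetry. The answer, sharp up to absolute constants and an additive logarithm, is arithmetic. One-dimensional irreps and irreps of prime-power order are needed with average multiplicity proportional to $m$, and all other irreps can be left out. Hence, if $G$ contains $n=\prod_p p^{a_p}$ rotations, exact equivariance multiplies the required width by $\Theta(\sum_p p^{a_p})$, where group averaging multiplies it by $|G|$. The regular representation is asymptotically optimal for cyclic groups of prime-power order, while for suitable $n$ the optimal factor is polylogarithmic in $n$. The lower bound holds for every continuous equivariant encoder, at any depth. The upper bound rests on new continuous frames built from Sylow subgroups. We also show, for every finite group, that the optimal size of a continuous frame on high-dimensional inputs with trivial stabilizer is the order of its largest Sylow subgroup, up to a factor of three.

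## 1 Introduction

*Group-equivariant* neural networks build a known symmetry of the data into every layer [3, 4]. This replaces a simple design choice by a complicated one. An ordinary network has a width, whereas an equivariant network has a *feature space* $V$, with one multiplicity for each irreducible representation (irrep) of the group.

Ông and Bökman [1] recently constructed vision transformers (ViTs) equivariant to any discrete $G\le \mathrm O(2)$, with any feature space. They ask for a principled way to choose $V$, both for their models and for equivariant networks in general. They also ask which homogeneous spaces are efficient in the nonlinearities, and what is traded away when exact discrete symmetry stands in for continuous symmetry.

One choice of $V$ is always safe. If $\pi$ is an unconstrained encoder with $m$ features, then $x\mapsto(\pi(g^{-1}x))_{g\in G}$ is equivariant and retains everything that $\pi$ does. It takes values in $m$ copies of the regular representation, so it has $|G|m$ features. We ask which of these features are necessary.

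Our main result, Theorem 1, answers this for all finite $G\le\mathrm O(2)$. We attach to $V$ an explicit number $c(V)$, read off from its multiplicities. Up to absolute constants and an additive logarithm, $c(V)$ is the number of unconstrained features that $V$ can always replace. It follows that the price of exact equivariance is the *sum* of the prime-power factors of the number of rotations. For example, equivariance to $16$ rotations asymptotically costs a factor of $16$ in width, but equivariance to $360$ rotations costs a factor of at most $42$.

The reason is topological. No continuous rule can assign an orientation to every image, and this forces an equivariant model to carry several orientations at once. We show that the obstruction can be handled one prime at a time, so that the costs of different primes add. The same construction converts any ordinary ViT into an equivariant one with the same depth and the same learned parameters.

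## 2 Related Works

Feature spaces have mostly been compared empirically [1, 4]. Ref. [5] gives conditions under which the regular representation appears in a latent space, and Ref. [6] studies when features are forced to be more symmetric than inputs. Regular representations suffice for universal approximation [7, 8], and Ref. [9] proves approximation rates for several equivariant architectures. Refs. [2, 10] describe the weights of networks that are already exactly equivariant. Our comparison is with an arbitrary unconstrained encoder, which need not be even approximately equivariant. We know of no earlier characterization of the feature spaces that can replace such an encoder.

Frame averaging [11] symmetrizes a network using an input-dependent subset of the group. Dym, Lawrence and Siegel [12] showed that it can destroy continuity, and introduced continuous weighted frames. Their frames for point clouds, and those in Ref. [13], grow with the input dimension. With input-independent weights, exact symmetry requires all $|G|$ terms [14]. Our frames are weighted frames whose size depends only on the Sylow subgroups.

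The topological tools are classical. Our contractible complexes with small stabilizers follow the constructions of Conner and Floyd [15] and Oliver [16]. The disappearance of equivariant obstructions away from prime powers is familiar from Özaydin's work [17]. Our lower bound is a coincidence theorem in the tradition of Refs. [18, 19], proved with the $K$-theoretic degree of Ref. [20]. The lower bound in Theorem 4 uses an argument of Bartsch [21].

## 3 Group theory preliminaries

Representations are real and finite-dimensional unless stated otherwise. Throughout, $G$ is $C_n=\langle r\rangle$ or $D_n=\langle r,t\rangle$ with $n\ge2$, where $r$ is a rotation and $t$ a reflection. Since $D_1\cong C_2$, this covers all nontrivial finite subgroups of $\mathrm O(2)$.

Write $n=\prod_{p\mid n}q_p$, where $q_p$ is a power of the prime $p$. Let $\omega\le\log_2 n$ be the number of these primes, and put
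$$\ell(n):=\sum_{p\mid n}q_p .$$
Let $P_p$ and $Q_p$ be the subgroups of $C_n$ of orders $q_p$ and $n/q_p$. Then $C_n\cong\prod_p C_n/Q_p$, and every coset of every subgroup is the product of its images in these factors. In particular,
$$HP_p\cap Q_p\subset H\qquad\text{for all }H\le C_n. \tag{1}$$

The irreps of $G$ are one-dimensional, except for the planes $\mathrm E_k$ with $1\le k<n/2$, on which $r$ rotates by $2\pi k/n$. The **order** of an irrep is the order of the operator by which $r$ acts. For each divisor $d\ge3$ of $n$ there are $\varphi(d)/2$ irreps of order $d$, where $\varphi$ is Euler's function.

Given $V=\bigoplus_\rho\mathbb R^{C_\rho}\otimes V_\rho$, let $V_{(d)}$ be the sum of its components of order $d$. For $d\ge3$, the average multiplicity of the irreps of order $d$ is $c_d(V):=\dim V_{(d)}/\varphi(d)$.

**Definition 1.** The **capacity** of $V$ is
$$c(V):=\min\Big(\{C_\rho:\dim V_\rho=1\}\cup\{c_d(V): d\mid n,\ d\ge3\text{ a prime power}\}\Big).$$

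Inputs lie in a representation $X$. The main case is $X=\mathbb R^\Omega$ for a finite $G$-set $\Omega$, with the supremum norm. Images on a $G$-stable pixel grid are of this form. Every representation is a direct summand of such an image space, as soon as the grid has enough free orbits.

## 4 Method

All proofs are in the Supplementary Material.

### 4.1 Sufficient Feature Spaces

A feature vector is useful to the extent that it distinguishes inputs which later computations must treat differently.

**Definition 2.** A **task** is a compact set $R\subset X\times X$ that is stable under the diagonal action of $G$, where $X$ is any representation. A continuous map $\Phi$ on $X$ **solves** $R$ if $\Phi(x)\ne\Phi(x')$ for all $(x,x')\in R$. A representation $V$ is **$m$-sufficient** if every task solved by a continuous map $X\to\mathbb R^m$ is also solved by a continuous equivariant map $X\to V$.

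In matching and retrieval, $R$ consists of the non-matching pairs. The definition also covers regression and reconstruction. Suppose an equivariant continuous target $F^*$ can be decoded from $m$ features, with error less than $\epsilon$ in an invariant norm, on a compact $G$-stable set. Then these features solve the task of all pairs in that set with $\|F^*(x)-F^*(x')\|\ge2\epsilon$. Any encoder that solves this task determines $F^*$ to within $2\epsilon$.

**Theorem 1.** *Let $m\ge1$.*

1. *There is a task, solved by a linear map to $\mathbb R^m$, that a continuous equivariant map into $V$ can solve only if*
$$c(V)\ge m-2\log_2 n .$$
*In particular, every $m$-sufficient $V$ satisfies this inequality.*
2. *$V$ is $m$-sufficient whenever*
$$c(V)\ge 4(m+\omega)\quad(G=C_n),\qquad\qquad c(V)\ge 8(m+\omega)+1\quad(G=D_n).$$

The task in the first part does not depend on $V$, so tailoring $V$ to the task does not evade the bound. Let $N_G(m)$ be the least dimension of an $m$-sufficient representation.

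**Corollary 1.** *For $m\ge4\log_2n$,*
$$\tfrac14\,\ell(n)\,m\ \le\ N_G(m)\ \le\ 5\,\ell(n)\,m .$$
*If $n$ is a prime power, then $n(m-2\log_2n)\le N_{C_n}(m)\le nm$.*

### 4.2 Sylow Frames

The upper bound comes from a continuous rule for orienting an input. The rule has two *charts* for each prime $p$, and each of them fixes the orientation up to the Sylow subgroup $P_p$. Let $I:=\{p:p\mid n\}\times\{0,1\}$. For $i=(p,j)\in I$, write $P_i=P_p$ and $Q_i=Q_p$.

**Theorem 2.** *Let $X=\mathbb R^\Omega$ and $\eta>0$. There are continuous functions $w_{i,g}:X\to[0,1]$, for $i\in I$ and $g\in C_n$, that sum to one and have the following properties, where $A_i(x):=\{g:w_{i,g}(x)>0\}$.*

*(a) $w_{i,hg}(hx)=w_{i,g}(x)$ for all $h\in C_n$.*

*(b) For each $x$, at most four of the sets $A_i(x)$ are nonempty.*

*(c) For each $x$ there is a subgroup $H_x\le C_n$, with $\|hx-x\|\le\eta$ for all $h\in H_x$, such that each $A_i(x)$ lies in one coset of $H_xP_i$.*

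*For fixed $n$, computing the weights takes $O(|\Omega|^2)$ arithmetic operations, comparisons and roundings, and $O(|\Omega|)$ evaluations of finitely many maps that depend only on $n$.*

The theorem covers all inputs, including symmetric ones. The subgroup $H_x$ consists of rotations that barely change $x$, and these need not be resolved.

### 4.3 Realization by Vision Transformers

We first transfer Theorem 1 to the architecture of Ref. [1]. There, pixels lie on a grid $\mathcal H_0=U+\mathcal H$, where the base patch $U$ and the set of patch positions $\mathcal H$ are finite $G$-stable subsets of $\mathbb R^2$. Put
$$V_0:=(\mathbb R^U\otimes\mathbb R^3)\oplus\mathbb R^2\oplus\mathbb R^G\oplus\mathbb R^G .$$

**Proposition 1.** *Fix a continuous non-polynomial activation. Every continuous equivariant map from images to $V$ can be approximated, uniformly on compact sets, by the $V$-component of the class token of a single-head $G$-equivariant ViT of Ref. [1] with feature space $V\oplus V_0$.*

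Solving a task is preserved under small uniform perturbations, and the proposition also holds for the trivial group. Thus both parts of Theorem 1 apply to the class tokens of ordinary and equivariant ViTs. The only loss is a number of extra channels independent of $m$ and of the number of patches.

Proposition 1 does not bound the depth. The next result preserves it, by placing a Sylow frame in front of the network. Consider the $G$-set
$$B:=\bigsqcup_{i\in I}G/Q_i ,$$
which has $2\ell(n)$ elements for $C_n$ and $4\ell(n)$ elements for $D_n$.

**Theorem 3.** *Let $F$ be an ordinary ViT of width $m$, with outputs in a representation carrying an invariant norm. Suppose $F$ is within $\epsilon$ of a continuous equivariant map $F^*$ on $[-1,1]^\Omega$, and let $\epsilon'>\epsilon$. Then $F^*$ is approximated within $\epsilon'$ on this cube by a continuous model in which every layer is exactly equivariant. It consists of*

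1. *a stem with no learned parameters;*
2. *a ViT with the depth and learned parameters of $F$, with feature space $\mathbb R^B\otimes\mathbb R^m$, whose heads and MLP neurons are indexed by copies of $B$;*
3. *a linear readout whose coefficients are supplied by the stem.*

When $n$ is not a prime power, this ViT uses only the small homogeneous spaces $G/Q_p$ and never the regular one.

### 4.4 How general is the role of Sylow subgroups?

Let $\Gamma$ be any nontrivial finite group, and let $q(\Gamma)$ be the largest order of a Sylow subgroup. For a representation $X$, let $X_{\rm free}$ be the set of points with trivial stabilizer.

A *continuous frame* [12] on $X_{\rm free}$ is a continuous equivariant map $w$ to the probability measures on $\Gamma$. Its *size* is the largest cardinality of a support. This is the number of evaluations of $F$ needed for the symmetrization $\sum_gw_g(x)\,gF(g^{-1}x)$.

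**Theorem 4.** *For every representation $X$ of $\Gamma$, there is a continuous frame on $X_{\rm free}$ of size at most $3q(\Gamma)$. If $X$ contains sufficiently many copies of the regular representation, every continuous frame on $X_{\rm free}$ has size at least $q(\Gamma)$.*

## 5 Discussion

### 5.1 Is the regular representation optimal?

The proof of Theorem 1 gives the following bounds on $N_G(m)/m$ as $m\to\infty$.

| $G$ | regular representation | lower bound | upper bound |
|---|---|---|---|
| $C_4$ | 4 | 4 | 4 |
| $C_{16}$ | 16 | 16 | 16 |
| $D_4$ | 8 | 6 | 8 |
| $D_6$ | 12 | 6 | 12 |
| $C_{30}$ | 30 | 8 | 18 |
| $C_{360}$ | 360 | 20 | 42 |

For $D_4$ and $D_6$, the default choice of Ref. [1] is therefore within a factor of two of optimal. The two groups nevertheless behave differently. The vector irrep $\mathrm E_1$ is indispensable for $D_4$. For $D_6$ it has order six and can be omitted entirely, while $\mathrm E_2$ cannot.

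### 5.2 What does fine angular resolution cost?

By Landau's theorem [22], the largest $n$ with $\ell(n)\le k$ satisfies $\log n\sim\sqrt{k\log k}$. Among all groups with at least $N$ rotations, Corollary 1 thus shows that the best asymptotic width factor is
$$\Theta\!\left(\frac{(\log N)^2}{\log\log N}\right).$$
Refining the group along $C_4,C_8,C_{16},\dots$ costs a factor $\Theta(N)$.

### 5.3 Are invariant features enough?

Ref. [1] conjectures that invariant classifiers rely mainly on the trivial representation. That conjecture concerns trained models, and we do not settle it. Our results do address the corresponding question of expressivity.

For classifying single images, Proposition 1 with $V$ trivial shows that boundedly many nontrivial channels suffice when depth is free. For classifying pairs from their separate features, this fails. The hard task of Theorem 1 asks whether two copies of a pattern have the same orientation, which is an invariant property of the pair. It requires at least $(\ell(n)-\omega)(m-2\log_2n)$ nontrivial channels, however many trivial ones are available.

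## 6 Limitations and Future Work

Our results concern worst-case expressivity, and we report no experiments. A particular dataset may need far fewer channels than Theorem 1 prescribes. The exact constant in Corollary 1 remains open outside cyclic groups of prime-power order.

The fixed maps behind Theorem 2 come from obstruction theory and are composed about $|\Omega|$ times. We prove no useful bound on the modulus of continuity of the weights, and a well-conditioned construction would be valuable.

Finally, Proposition 1 keeps the architecture of Ref. [1] but leaves depth and MLP size unbounded. Theorem 3 controls both, but adds a stem and lets $G$ permute heads, as in Ref. [2]. It would be interesting to combine the two advantages.

## References

1. T. Ông, G. Bökman. A unified framework for vision transformers equivariant to discrete subgroups of O(2). arXiv:2606.27864.
2. T. Ông, G. Bökman. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417.
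3. T. Cohen, M. Welling. Group equivariant convolutional networks. ICML 2016.
4. M. Weiler, G. Cesa. General E(2)-equivariant steerable CNNs. NeurIPS 2019.
5. R. Ali, P. Liò, J. Vicary. Algebraic priors for approximately equivariant networks. arXiv:2506.08244.
6. N. Lin, J. Cen, A. Li, W. Huang, H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010.
7. D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55 (2022).
8. S. Ravanbakhsh. Universal equivariant multilayer perceptrons. ICML 2020.
9. J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
10. V. Shahverdi, G. L. Marchetti, G. Bökman, K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645.
11. O. Puny et al. Frame averaging for invariant and equivariant network design. ICLR 2022.
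12. N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.
13. The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. arXiv:2612.29248, Appendix A.
14. B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855.
15. P. E. Conner, E. E. Floyd. On the construction of periodic maps without fixed points. *Proc. Amer. Math. Soc.* 10 (1959).
16. R. Oliver. Fixed-point sets of group actions on finite acyclic complexes. *Comment. Math. Helv.* 50 (1975).
17. M. Özaydin. Equivariant maps for the symmetric group. Preprint, 1987.
18. F. Cohen, E. Lusk. Configuration-like spaces and the Borsuk–Ulam theorem. *Proc. Amer. Math. Soc.* 56 (1976).
19. H. J. Munkholm, M. Nakaoka. The Borsuk–Ulam theorem and formal group laws. *Osaka J. Math.* 9 (1972).
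20. M. F. Atiyah, D. O. Tall. Group representations, λ-rings and the J-homomorphism. *Topology* 8 (1969).
21. T. Bartsch. On the existence of Borsuk–Ulam theorems. *Topology* 31 (1992).
22. E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys.* 5 (1903).
23. R. Oliver. A proof of the Conner conjecture. *Ann. of Math.* 103 (1976).
24. M. A. Armstrong. On the fundamental group of an orbit space. *Proc. Cambridge Philos. Soc.* 61 (1965).
25. J.-P. Serre. *Local Fields*. Springer, 1979.
26. J. F. Adams, J.-P. Haeberly, S. Jackowski, J. P. May. A generalization of the Segal conjecture. *Topology* 27 (1988).

# Supplementary Material

## A Results from equivariant topology

Let $\Gamma$ be a finite group. A *$\Gamma$-complex* is a $\Gamma$-CW complex, and acyclic spaces are understood to be nonempty. A map extends over an orbit of $k$-cells with stabilizer $H$ whenever the $H$-fixed set of the target is $(k-1)$-connected. We use four published results.

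**(F1)** If $Z$ is a finite-dimensional contractible $\Gamma$-complex, then $Z/\Gamma$ is $\mathbb Z$-acyclic [23]. If moreover $\Gamma$ is generated by elements that have fixed points, then $Z/\Gamma$ is simply connected [24], and hence contractible.

**(F2)** Let $M$ be a $\mathbb Z\Gamma$-module that is free over $\mathbb Z$. If $M/pM$ is projective over $\mathbb F_pL$ for every prime $p$ and Sylow $p$-subgroup $L$, then $M$ is projective [25, Ch. IX, §§4–5].

**(F3)** Suppose there is an equivariant map from the unit sphere of a complex representation $U_1$ to that of a complex representation $U_2$. Then there is a virtual character $\chi$ with $\det(1-g\,|\,U_2)=\chi(g)\det(1-g\,|\,U_1)$ for all $g\in\Gamma$ [20].

**(F4)** Let $W$ be a representation, $\pi_\Gamma^W$ equivariant stable cohomotopy in degree $W$, and $\mathfrak I$ the augmentation ideal of the Burnside ring. Carlsson's theorem, in the form of Ref. [26], gives an isomorphism of pro-groups
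$$\{\pi^W_\Gamma(\mathrm{pt})/\mathfrak I^j\pi^W_\Gamma(\mathrm{pt})\}_j\cong\{\pi_\Gamma^W(E\Gamma^{(k)})\}_k,$$
where $E\Gamma^{(k)}$ is the $k$-skeleton of a contractible free $\Gamma$-complex of finite type. In particular, for some $k$ the kernel of $\pi^W_\Gamma(\mathrm{pt})\to\pi^W_\Gamma(E\Gamma^{(k)})$ lies in $\mathfrak I\,\pi_\Gamma^W(\mathrm{pt})$.

The following lemma is a version of the method of Ref. [16] that allows infinitely many cells. Call a $\Gamma$-complex $Y$ *good at $p$* if $Y^L$ is $\mathbb F_p$-acyclic for every nontrivial $p$-subgroup $L$.

**Lemma 1.** *Let $Y$ be a possibly empty $\Gamma$-complex of dimension at most $k$, where $k\ge1$. By attaching free orbits of cells of dimension at most $k+1$, one can make $Y$*

1. *$\mathbb F_p$-acyclic, if $Y$ is good at $p$;*
2. *contractible, if $k\ge2$ and $Y$ is good at every prime.*

*Proof.* First attach free cells of dimension at most $k$ to make $Y$ nonempty and $(k-1)$-connected. This does not change the fixed sets of nontrivial subgroups. The only reduced homology is now $M=H_k(Y;\mathbb Z)$, which is free over $\mathbb Z$.

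Suppose $Y$ is good at $p$, and let $L\ne\{e\}$ be a Sylow $p$-subgroup. The sets $Y^{L'}$ with $\{e\}\ne L'\le L$ are $\mathbb F_p$-acyclic and form a family closed under intersection. By Mayer–Vietoris, their union $Y'$ is $\mathbb F_p$-acyclic. We obtain an exact sequence
$$0\to M/pM\to C_k(Y,Y';\mathbb F_p)\to\dots\to C_0(Y,Y';\mathbb F_p)\to0 .$$
The chain groups are free over $\mathbb F_pL$, so the sequence splits and $M/pM$ is projective over $\mathbb F_pL$. This conclusion is automatic if $L$ is trivial. Since the index of $L$ is prime to $p$, the module $M/pM$ is projective over $\mathbb F_p\Gamma$. In the second case of the lemma, (F2) shows that $M$ is projective over $\mathbb Z\Gamma$.

Attaching free orbits of $k$-cells by constant maps adds a free summand to $M$. A projective module becomes free after adding a free module of large enough infinite rank. We may therefore assume that $M/pM$, respectively $M$, is free.

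By the Hurewicz theorem, each element of a basis is represented by a map $S^k\to Y$. Attach a free orbit of $(k+1)$-cells along each such map. The result is $\mathbb F_p$-acyclic in the first case. In the second it is $\mathbb Z$-acyclic and simply connected, hence contractible. ∎

## B Proof of Theorem 1 and Corollary 1

Steps 1–3 prove the first part. Steps 4–7 prove the second, using Theorem 2.

*Step 1: one-dimensional irreps.* Let $\rho$ be one-dimensional, and let $G$ act on $X_\rho=\mathbb R^m$ by the sign $\rho(g)$. The identity map solves the task $R_\rho=\{(x,-x):|x|=1\}$.

Suppose an equivariant $\Phi:X_\rho\to V$ solves it. Then $\Psi(x)=\Phi(x)-\Phi(-x)$ is odd and has no zero on $S^{m-1}$. Moreover $g\Psi(x)=\Psi(\rho(g)x)=\rho(g)\Psi(x)$, so $\Psi$ takes values in the $\rho$-component of $V$. The Borsuk–Ulam theorem gives $C_\rho\ge m$.

*Step 2: irreps of prime-power order.* Let $d=p^b\ge3$ divide $n$, and put $z=r^{d/p}$. Let $G$ act on maps $x:\mathbb Z/d\to\mathbb R^m$ by $(rx)(j)=x(j-1)$ and, in the dihedral case, $(tx)(j)=x(-j)$. Define
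$$X_d:=\{x: x+zx+\dots+z^{p-1}x=0\}.$$
This subspace is $G$-stable. The eigenvalues of $r$ on it are the primitive $d$-th roots of unity, each with multiplicity $m$. So $\dim X_d=\varphi(d)m$, and $1-z$ is invertible on $X_d$.

The quadratic forms $e_j(x):=|x(j)-x(j-d/p)|^2$ are permuted by $G$, and their sum is positive definite on $X_d$. Hence
$$K_d:=\{x\in X_d: e_j(x)=1\text{ for all }j\}$$
is compact and $G$-stable, and $R_d:=\{(x,z^{\pm1}x):x\in K_d\}$ is a task. The linear map $x\mapsto x(0)\in\mathbb R^m$ solves it.

Suppose an equivariant $\Phi:X_d\to V$ solves $R_d$. Since $r^d$ fixes $X_d$, the image of $\Phi$ lies in $\bigoplus_{d'\mid d}V_{(d')}$. The element $z$ acts trivially on each summand with $d'\ne d$. As $\Phi(x)\ne z\Phi(x)$ on $K_d$, the component $\Phi_d:X_d\to V_{(d)}$ has no zero on $K_d$.

Let $W\subset\mathbb C^{\mathbb Z/d}$ be the subspace of vectors with sum zero. On the ellipsoid $\sum_je_j(x)=d$, consider
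$$x\longmapsto\big(\Phi_d(x),\ (e_j(x)-1)_j\big)\in V_{(d)}\oplus W .$$
The second component vanishes only on $K_d$, so this map has no zero. It is equivariant for the cyclic group $\langle r\rangle/\langle r^d\rangle$ of order $d$.

Both $X_d$ and $V_{(d)}$ are sums of planes on which $r$ rotates with order $d$. We regard them as complex representations of this cyclic group, of dimensions $\varphi(d)m/2$ and $\varphi(d)c_d(V)/2$. Also $\det(1-r\,|\,W)=d$. After radial normalization, (F3) shows that
$$\det\nolimits_{\mathbb C}(1-r\,|\,X_d)\quad\text{divides}\quad d\cdot\det\nolimits_{\mathbb C}(1-r\,|\,V_{(d)})\qquad\text{in }\mathbb Z[e^{2\pi\mathrm i/d}].$$
Because $d$ is a power of $p$, the field norm of $1-\zeta$ is $p$ for every primitive $d$-th root of unity $\zeta$. The norm of $d$ is $p^{b\varphi(d)}$. Comparing exponents of $p$ gives
$$\tfrac12\varphi(d)m\le b\varphi(d)+\tfrac12\varphi(d)c_d(V).$$
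Thus $c_d(V)\ge m-2b\ge m-2\log_2n$.

*Step 3: a single task.* Let $X$ be the direct sum of all the spaces $X_\rho$ and $X_d$, and let $R$ be the union of their tasks. The sum of the linear solutions above is a linear map $X\to\mathbb R^m$ that solves $R$. An equivariant solution restricts to a solution on each summand. This proves the first part.

*Step 4: an encoder for $C_n$.* Let $G=C_n$, and let $\pi:X\to\mathbb R^m$ solve a nonempty task $R$. We may assume $X=\mathbb R^\Omega$, by embedding $X$ as a summand and composing $\pi$ with the projection.

Put $\gamma:=\min_{(x,x')\in R}|\pi(x)-\pi(x')|>0$. Let $K$ be the compact $G$-stable set of points occurring in $R$. Choose $\eta>0$ so that $|\pi(y)-\pi(y')|<\gamma/2$ whenever $y,y'\in K$ and $\|y-y'\|\le\eta$. With the weights of Theorem 2, define
$$y_{i,b}(x):=\sum_{g\in b}w_{i,g}(x)\,\pi(g^{-1}x)\qquad(i\in I,\ b\in C_n/Q_i),$$
$$\lambda_{i,p,b}(x):=\sum_{g\in b}w_{i,g}(x)\qquad(i\in I,\ p\mid n,\ b\in C_n/Q_p).$$
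By (a), the continuous map $(y,\lambda)$ is equivariant, with $C_n$ permuting the cosets $b$.

*Step 5: the encoder solves the task.* Suppose $(y,\lambda)$ takes the same value at $x$ and $x'$, where $(x,x')\in R$. Choose $i=(p_0,j)$ and $b\in C_n/Q_i$ with
$$\lambda_0:=\lambda_{i,p_0,b}(x)=\lambda_{i,p_0,b}(x')>0 .$$
Pick $g\in b\cap A_i(x)$ and $g'\in b\cap A_i(x')$. By (c), we have $A_i(x)\subset gH_xP_i$ and $A_i(x')\subset g'H_{x'}P_i$.

We claim that $gH_x$ and $g'H_{x'}$ intersect. It suffices to check this for their images in each factor $C_n/Q_p$. For $p=p_0$, both images contain $b$. For $p\ne p_0$, equality of the numbers $\lambda_{i,p,\cdot}$ shows that $A_i(x)$ and $A_i(x')$ have the same nonempty image. Since $P_i\le Q_p$, this image lies in the images of both $gH_x$ and $g'H_{x'}$. This proves the claim.

Take $k\in gH_x\cap g'H_{x'}$. By Eq. (1), every $u\in b\cap A_i(x)$ lies in
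$$gQ_i\cap gH_xP_i\subset gH_x=kH_x .$$
Hence $\|u^{-1}x-k^{-1}x\|\le\eta$. It follows that the weighted average $y_{i,b}(x)/\lambda_0$ is at distance less than $\gamma/2$ from $\pi(k^{-1}x)$.

The same holds for $x'$, with the same $k$. Since the two averages agree, $|\pi(k^{-1}x)-\pi(k^{-1}x')|<\gamma$. This contradicts $(k^{-1}x,k^{-1}x')\in R$.

*Step 6: counting channels.* Write $\mathbb R^{C_n/Q_p}=\mathbb R\oplus W_p$. The space $W_p$ has dimension $q_p-1$, and contains once each nontrivial irrep whose order divides $q_p$. The non-invariant part of $(y,\lambda)$ occupies $2m+2\omega$ copies of each $W_p$.

The invariant part is determined by the $2\omega$ numbers $\bar\lambda_i=\sum_gw_{i,g}$ and the vectors $\bar y_i=\sum_by_{i,b}\in\mathbb R^m$. By (b), at most four $\bar\lambda_i$ are nonzero, and $\bar y_i=0$ for all other $i$. Fix distinct nonzero reals $a_i$. Inverting a Vandermonde matrix recovers all $\bar y_i$ from the $\bar\lambda_i$ and the four vectors $\sum_ia_i^k\bar y_i$ with $0\le k\le3$. Therefore
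$$V^\circ:=\mathbb R^{4m+2\omega}\oplus\bigoplus_{p\mid n}W_p^{\oplus(2m+2\omega)} \tag{2}$$
is $m$-sufficient for $C_n$.

*Step 7: general feature spaces.* Take three irreps of $C_n$ of the same order $d\ge3$, not necessarily distinct. Identify them with copies of $\mathbb C$ on which $r$ acts by $\zeta$, $\zeta^\alpha$ and $\zeta^\beta$, where $\alpha$ and $\beta$ are positive and prime to $d$. Changing $\beta$ modulo $d$, we may assume $\gcd(\alpha,\beta)=1$. Then
$$se^{\mathrm i\theta}\longmapsto(se^{\mathrm i\alpha\theta},se^{\mathrm i\beta\theta})\qquad(s\ge0)$$
is a continuous equivariant injection of the first irrep into the sum of the other two.

If $c(V)\ge4(m+\omega)$, then $V$ contains all one-dimensional summands of $V^\circ$. For each $d\ge3$, it has at least twice as many summands of order $d$ as $V^\circ$. So $V^\circ$ injects continuously and equivariantly into $V$, and $V$ is $m$-sufficient.

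Now let $G=D_n$. A $C_n$-equivariant solution $\Phi:X\to V'$ gives the $D_n$-equivariant solution
$$x\longmapsto e\otimes\Phi(x)+t\otimes\Phi(t^{-1}x)\in\operatorname{Ind}_{C_n}^{D_n}V' .$$
In the usual labels, induction sends $\mathrm A$ to $\mathrm A_1\oplus\mathrm A_2$, $\mathrm B$ to $\mathrm B_1\oplus\mathrm B_2$, and $\mathrm E_k$ to $\mathrm E_k\oplus\mathrm E_k$. Give $V'$ the multiplicities $\min(C_{\mathrm A_1},C_{\mathrm A_2})$, $\min(C_{\mathrm B_1},C_{\mathrm B_2})$ and $\lfloor C_{\mathrm E_k}/2\rfloor$. Then $\operatorname{Ind}V'\subset V$ and $c(V')\ge(c(V)-1)/2$. The second part follows. ∎

*Proof of Corollary 1.* Summing $\varphi(d)$ over $d=1$ and the prime powers $d\mid n$ gives
$$\dim V\ge c(V)\Big(1+\sum_p(q_p-1)\Big)\ge\tfrac12\ell(n)\,c(V).$$
Together with the first part of Theorem 1, this proves both lower bounds.

If $\omega=1$, the upper bounds follow by taking $m$ copies of the regular representation. If $\omega\ge2$, Eq. (2) and $\omega\le m/4$ give
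$$\dim V^\circ\le(2m+2\omega)\ell(n)\le\tfrac52\ell(n)m.$$
Induction to $D_n$ doubles the dimension. ∎

## C Proof of Theorem 2

If $n$ is a power of $p$, take $w_{(p,0),g}=1/n$, $w_{(p,1),g}=0$ and $H_x=\{e\}$. From now on assume $\omega\ge2$. Equivariance refers to $C_n$ unless another group is named.

*Step 1: a contractible complex.* Let $S$ be the unit sphere of $\bigoplus_{p\mid n}\mathbb C$, where $r$ multiplies the $p$-th coordinate by $e^{2\pi\mathrm iq_p/n}$. Points of the coordinate circle $S_p$ have stabilizer $P_p$. All other points have trivial stabilizer.

Choose a positive integer $k_p$ divisible by $p$ with $k_p\equiv1\pmod{n/q_p}$. The self-map $z\mapsto z^{k_p}$ of $S_p$ is equivariant, and it induces zero on $H_1(S_p;\mathbb F_p)$. Its infinite mapping telescope $Z_p$ is therefore an $\mathbb F_p$-acyclic two-dimensional complex, all of whose stabilizers equal $P_p$.

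So $\bigsqcup_pZ_p$ is good at every prime. By Lemma 1, attaching free cells of dimension at most three produces a contractible complex $Z$. Each $H\le C_n$ is generated by its Sylow subgroups, and these have fixed points in $Z$. By (F1), every quotient $Z/H$ is contractible.

*Step 2: two fixed maps.* Include each $S_p$ as the first circle of $Z_p$. Since $Z$ is contractible, these inclusions extend over the free cells of $S$ to an equivariant map $\iota:S\to Z$. Each induced map $S/H\to Z/H$ is null-homotopic. By compactness, there is a finite invariant subcomplex $Z'\supset\iota(S)$ such that each $S/H\to Z'/H$ is null-homotopic.

Let $E$ be any $2$-connected $C_n$-space that receives an equivariant map from every $S_p$. Then there is an equivariant map $Z'\to E$. Indeed, $Z'\cap Z_p$ lies in a finite telescope, which retracts equivariantly onto its last circle. The remaining cells of $Z'$ are free and have dimension at most three.

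First take $E=S$, a sphere of dimension $2\omega-1\ge3$. Composing with $\iota$ gives an equivariant map
$$f:S\to S\quad\text{whose induced self-map of }S/H\text{ is null-homotopic for every }H\le C_n .$$

Next let $E$ be the $3$-skeleton of the join of the finite sets $C_n/P_i$, $i\in I$. It is $2$-connected because $|I|\ge4$. The group $C_n/P_p$ acts freely on the circle $S_p$, and the graph $(C_n/P_p)*(C_n/P_p)\subset E$ is connected. So the required maps $S_p\to E$ exist, and we obtain an equivariant map $S\to E$.

A point of $E$ is a convex combination of cosets $g_iP_i$ for at most four distinct indices $i$. Spread the weight of each coset uniformly over $\{i\}\times g_iP_i$. This gives a continuous equivariant map $\kappa$ from $S$ to the probability measures on $I\times C_n$.

*Step 3: contracting measures.* For $H\le C_n$, let $T_H$ be the space of probability measures on $S$ supported in a single $H$-orbit, with the weak topology. It is stable under $C_n$ and under the pushforward $f_*$. Moreover, $T_H\subset T_{H'}$ when $H\le H'$.

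There is an $H$-equivariant homotopy
$$\Theta_H:T_H\times[0,1]\to T_H$$
from $f_*$ to a constant map. To construct it, first move $f_*\nu$ linearly to its average over $H$. The $H$-invariant measures in $T_H$ form a homeomorphic copy of $S/H$, on which $f_*$ is the map induced by $f$. Then follow the null-homotopy from Step 2.

*Step 4: triangulating the inputs.* Put $M=|\Omega|$. Give $X$ the Freudenthal triangulation with vertex set $\frac\eta2\mathbb Z^\Omega$. Its simplices are the chains $v_0<\dots<v_k$, in the coordinatewise order, with $\|v_k-v_0\|\le\eta/2$. Coordinate permutations preserve this triangulation. A permutation that preserves a simplex fixes each of its vertices, since it preserves their order.

Pass to the barycentric subdivision, and give the barycenter of a $k$-simplex the *level* $M-k$. The vertices of a simplex of the subdivision have distinct levels. By the preceding paragraph, their stabilizers increase with the level.

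For a vertex $v$ with stabilizer $H_v$, choose $g$ such that $g^{-1}v$ is lexicographically least in the orbit of $v$. Set
$$\Theta_v(\nu,s):=g\,\Theta_{H_v}(g^{-1}\nu,s)\qquad(\nu\in T_{H_v}).$$
This does not depend on the choice of $g$, because $\Theta_{H_v}$ is $H_v$-equivariant. It satisfies $\Theta_{hv}(h\nu,s)=h\Theta_v(\nu,s)$ for all $h\in C_n$.

*Step 5: recursion over levels.* Let $X_j$ be the union of the simplices whose vertices all have level at most $j$. We construct continuous equivariant maps $\mu_j:X_j\to T_{C_n}$ that send each closed simplex into $T_{H_v}$, where $v$ is its vertex of highest level.

At a vertex $v$ of level $j$, let $\mu_j(v)$ be the constant value of $\Theta_v(\cdot,1)$. This defines $\mu_0$. For $j\ge1$ and $y\in X_{j-1}$, put
$$\mu_j(y):=f_*\mu_{j-1}(y),\qquad \mu_j\big((1-s)y+sv\big):=\Theta_v(\mu_{j-1}(y),s),$$
whenever $v$ has level $j$ and shares a simplex with $y$.

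The second expression is defined because stabilizers increase with the level, so that $\mu_{j-1}(y)\in T_{H_v}$. It agrees with the first at $s=0$ and is independent of $y$ at $s=1$. Thus $\mu_j$ is well defined and continuous on each closed simplex, hence on $X_j$. Equivariance and the condition on images follow from the formulas.

*Step 6: the weights.* Since $X_M=X$, we may define
$$w(x):=\int_S\kappa\,d\mu_M(x).$$
This is continuous and satisfies (a).

Given $x$, let $v$ be the vertex of highest level in a simplex containing $x$, and put $H_x:=H_v$. Since $\|x-v\|\le\eta/2$, we have $\|hx-x\|\le\eta$ for all $h\in H_x$. The measure $\mu_M(x)$ is supported in one orbit $H_xz$, so $w(x)$ is a convex combination of the measures $h\kappa(z)$ with $h\in H_x$. These use the same indices $i$, of which there are at most four. For each such $i$, their supports lie in one coset of $H_xP_i$. This proves (b) and (c).

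Finally, rounding and two sorts locate $x$ in the subdivision. Each of the at most $M+1$ relevant vertices can be computed, together with its stabilizer and least translate, in $O(M)$ operations for fixed $n$. Each level then needs one evaluation of $f_*$ or of some $\Theta_H$. These maps and $\kappa$ depend only on $n$. ∎

## D Proof of Proposition 1

Let $\sigma$ be the activation. Every continuous equivariant map between representations is a locally uniform limit of finite sums $\sum_kl'_k\circ\sigma\circ l_k$, where $l_k$ and $l'_k$ are equivariant affine maps to and from $\mathbb R^G$. This follows by averaging an ordinary one-hidden-layer approximation over $G$ [7, 8].

We use this fact twice. First, we may assume that the target is such a sum. Second, a residual MLP can approximate any continuous equivariant map of a token. Composition is continuous for locally uniform convergence, so we may treat all such token maps as available.

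Let the patch embedding and positional encoding store the patch $x(a)$ and its position $a\in\mathcal H$ in the first two summands of $V_0$. All other components, and the class token, start at zero.

Cutting an image into patches is an injective equivariant linear map, so it has an equivariant linear left inverse. The linear part of $l_k$ can therefore be written as
$$x\longmapsto\sum_{a\in\mathcal H}L(a)\,x(a),\qquad L(ga)=gL(a)g^{-1}.$$
Extend $L$ continuously to $\mathbb R^2$, and average over $G$ to retain this identity.

For each $k$ in turn, perform three operations:

1. A token map writes $(|\mathcal H|+1)L(a)x(a)$ into the first copy of $\mathbb R^G$. This is zero for the class token.
2. An attention layer with zero queries and keys adds the mean over all tokens to the second copy, which now holds the linear part of $l_k(x)$.
3. A token map adds $l'_k(\sigma(l_k(x)))$ to the $V$-component and clears both copies.

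Unused sublayers are set to zero. At the end, the class token holds the required sum. ∎

## E Proof of Theorem 3

Choose $\eta$ so that $F^*$ varies by at most $\epsilon'-\epsilon$ between points of the cube at distance at most $\eta$. With the weights of Theorem 2, define for $g\in G$
$$\tilde w_{i,g}(x):=w_{i,e}(g^{-1}x)/[G:C_n].$$
By (a), these weights sum to one. They satisfy $\tilde w_{i,hg}(hx)=\tilde w_{i,g}(x)$ for all $h\in G$.

Suppose $g$ and $gu$, with $u\in Q_i$, both have positive weight in chart $i$. Put $y=g^{-1}x$. Then $e,u\in A_i(y)$, so $u\in H_y$ by (c) and Eq. (1). Hence
$$\|(gu)^{-1}x-g^{-1}x\|\le\eta. \tag{3}$$

*Step 1: the stem.* For $b\in G/Q_i\subset B$, let $\lambda_b=\sum_{g\in b}\tilde w_{i,g}$. With $\theta=1/(2|B|)$, define the view
$$u_b(x):=\frac{\sum_{g\in b}\tilde w_{i,g}(x)\,g^{-1}x}{\max(\lambda_b(x),\theta)} .$$
It is continuous and satisfies $u_{hb}(hx)=u_b(x)$.

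Let $\alpha_{i,g}$ be proportional to $\tilde w_{i,g}\max(\lambda_b-\theta,0)$, where $b=gQ_i$, and normalize these coefficients to sum to one. The normalizing sum is positive because some $\lambda_b$ is at least $1/|B|$.

*Step 2: the transformer.* Apply $F$ to all views in parallel with shared weights, and normalize each branch separately if $F$ has normalization layers. This is a ViT with feature space $\mathbb R^B\otimes\mathbb R^m$. The group acts on its tokens' features, heads and neurons by permuting $B$, and acts trivially on token positions. Every layer commutes with this action.

*Step 3: the readout.* Output
$$\sum_{i,g}\alpha_{i,g}(x)\;gF\big(u_{gQ_i}(x)\big),$$
which is continuous and equivariant. If $\alpha_{i,g}(x)>0$ and $b=gQ_i$, then $\lambda_b(x)>\theta$. So $u_b(x)$ is a convex combination of points of the cube, and by Eq. (3) it is within $\eta$ of $g^{-1}x$. Therefore
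$$\|gF(u_b(x))-F^*(x)\|=\|F(u_b(x))-F^*(g^{-1}x)\|\le\epsilon'.$$
Averaging preserves this bound. ∎

## F Proof of Theorem 4

Write $q=q(\Gamma)$.

*Step 1: one prime at a time.* Let $p^a>1$ be the order of a Sylow $p$-subgroup. We build a $\Gamma$-complex $Z_p$ that is good at $p$ and whose stabilizers are nontrivial $p$-groups. Cells with stabilizer of order $p^{a-j}$ will have dimension at most $j+2$.

Start with the empty complex, and treat the conjugacy classes of nontrivial $p$-subgroups $H$ in order of decreasing size. Let $|H|=p^{a-j}$. All existing cells fixed by $H$ have strictly larger stabilizers, so the current $H$-fixed set has dimension at most $j+1$. By the earlier stages, it is good at $p$ for the action of $N_\Gamma(H)/H$.

Lemma 1 makes this fixed set $\mathbb F_p$-acyclic, using free $N_\Gamma(H)/H$-cells of dimension at most $j+2$. Attach the corresponding $\Gamma$-orbits of cells, with stabilizers conjugate to $H$. This does not change the fixed sets already treated.

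*Step 2: a contractible complex.* Let $a_*$ be the largest exponent $a$ over all primes. The complex $\bigsqcup_pZ_p$ is good at every prime and has dimension at most $a_*+1$. Lemma 1 completes it to a contractible complex $Z$, using free cells of dimension at most $a_*+2$.

We have $(j+3)p^{a-j}\le3p^a$ and $a_*+3\le3\cdot2^{a_*}\le3q$. Hence every $k$-cell of $Z$ with stabilizer $H$ satisfies
$$(k+1)\,|H|\le3q. \tag{4}$$

*Step 3: the frame.* Let $\Delta$ be the space of probability measures on $\Gamma$ with at most $3q$ atoms. Its $H$-fixed set consists of the mixtures of at most $\lfloor3q/|H|\rfloor$ uniform measures on cosets $Hg$. Under Eq. (4), this is a full simplex or a skeleton of a simplex of dimension at least $k$. In either case it is $(k-1)$-connected. So an equivariant map $Z\to\Delta$ can be built cell by cell.

The manifold $X_{\rm free}$ is a free $\Gamma$-complex, so it maps equivariantly to the contractible complex $Z$. The composite $X_{\rm free}\to\Delta$ is a continuous frame of size at most $3q$.

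*Step 4: the lower bound.* Let $P$ be a Sylow $p$-subgroup of order $q$, and let $W$ be the orthogonal complement of the $P$-fixed vectors in $\mathbb R^\Gamma$. Take $k$ from (F4), applied to $P$ and $W$.

Suppose $X$ contains at least $k+1$ copies of the regular representation. The fixed space of each nonidentity element then has codimension at least $k+1$. So $X_{\rm free}$ is $(k-1)$-connected and receives a $P$-map from $EP^{(k)}$.

A probability measure on $\Gamma$ with fewer than $q$ atoms is not $P$-invariant, so its projection to $W$ is nonzero. A frame of size less than $q$ would therefore give a $P$-map $EP^{(k)}\to W\setminus\{0\}$. The Euler class $e_W\in\pi_P^W(\mathrm{pt})$, represented by the inclusion $S^0\to S^W$, would then vanish on $EP^{(k)}$. By (F4), it would lie in $\mathfrak I\,\pi^W_P(\mathrm{pt})$.

Since $W^P=0$, taking the degree on $P$-fixed points defines a homomorphism $\pi^W_P(\mathrm{pt})\to\mathbb Z$ that sends $e_W$ to $1$. It sends $\mathfrak I\,\pi^W_P(\mathrm{pt})$ into $p\mathbb Z$, because $|A^P|\equiv|A|\pmod p$ for every finite $P$-set $A$. This is a contradiction. ∎
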